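\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\key}[2]{\begin{center}\fbox{\parbox{0.92\linewidth}{\textbf{Key result #1:} #2}}\end{center}}

\title{Exact phases of superposition for scale-free features:\\ partial random projection is optimal over all encoders and decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are believed to store many features as a linear superposition in a narrow hidden space. In a toy model read by one ReLU layer, Guo, Liu and Gore found a transition from partial to full representation, and explained it by approximating the embedding with a random projection of a subset of the features. Whether such a transition is imposed by linear representation itself has remained unclear, since a deep decoder and a designed embedding might cancel the crosstalk that causes it. Here we determine the optimal loss over all linear embeddings and all decoders, in the sparse limit, for features whose activation strengths follow a power law with exponent $\alpha\in(0,2)$. There is no noise and no constraint on the weights. The optimum is a partial random projection, read by a bounded number of thresholding layers. Below an explicit critical width, proportional to $\bar E\log(n/\bar E)$ when $\bar E$ of $n$ features are strongly active, the loss is linear in the width $m$. Above it, the loss decays as $m^{1-2/\alpha}$. Below the critical width, every near-optimal embedding must abandon a definite fraction of the features, even when they are statistically identical. The lower bound is a sharp per-feature budget on the width, which also covers unequal frequencies and importances. Its proof extends the monotonicity of entropy in the central limit theorem to weakly dependent summands.
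\end{abstract}

\section{Introduction}

According to the linear representation hypothesis, a hidden state of a language model is a sum of feature vectors weighted by their activations. When features outnumber dimensions, the vectors overlap and each feature is read against crosstalk from the others \citep{elhage}. The hypothesis specifies how features are written. It places no limit on how the later layers read them. A prediction that is meant to apply to deep networks should therefore survive a change of decoder.

Most quantitative theory of superposition concerns a decoder with a single ReLU layer. For that model, \citet{glg} observed that narrow networks keep some features and set the vectors of the rest to zero, while networks wider than about $\bar E\log(n/\bar E)$ keep all of them. They reproduced this behavior with a partial random projection approximation, in which the retained features receive vectors of equal norm and crosstalk is Gaussian. They expect the transition to occur in other architectures, and leave this unverified. There are two reasons for doubt. A deeper decoder can identify active features and subtract them. A designed embedding can also make the remaining crosstalk far from Gaussian, and their own experiments show trained embeddings profiting from this. So we ask: \textbf{If both the embedding and the decoder are unrestricted, what is the smallest loss at a given width, and must some features still be discarded?}

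We answer this question for scale-free features, whose activations are rarely strong and often weak. We obtain the optimal loss, including its leading constant, at every width on the scale of the transition. Both phases are present, and the partial random projection is asymptotically optimal. The main step is a lower bound for arbitrary matrices. It shows that the activations a decoder cannot identify use up at least as much of the hidden state as Gaussian crosstalk would. We then show that discarding features is necessary for optimality, and that the loss formula also holds for Bernoulli features with Pareto strengths under weak noise.

\section{Toy model}
\label{sec:model}

An input $x\in\R^n$ with independent coordinates is embedded as
\[
h=Wx=\sum_{i=1}^n x_iw_i\in\R^m ,
\]
where $W$ is any real $m\times n$ matrix. The decoder is any measurable function of $h$. Under squared error the best one is the conditional mean, so we define the relative losses
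\begin{equation}
\cL_i=\frac{\E\,(x_i-\E[x_i\mid h])^2}{\Var x_i}\in[0,1],\qquad \cL=\frac1n\sum_i\cL_i .
\end{equation}
A feature with $\cL_i=1$ is unrepresented: no decoder predicts it better than a constant does.

The law of the weak activations matters once the decoder is unrestricted. \citet{glg} take each coordinate to be zero or uniform on $[0,2]$. For such inputs, a width slightly above the number of nonzero coordinates already allows exact recovery with high probability \citep{wuverdu}, and crosstalk disappears. We instead let activations occur at all scales. Fix
\[
\alpha\in(0,2),\qquad \gamma=\frac2\alpha-1 .
\]
Feature $i$ receives \emph{events} at the points of a Poisson process $\Pi_i$ of rate $p_i$ on $[1,\infty)$. An event at position $t$ has strength $v_t=t^{-1/\alpha}$, and $x_i$ is the centered sum of the strengths:
\begin{equation}
\label{eq:input}
x_i=\lim_{T\to\infty}\Big(\sum_{t\in\Pi_i,\ t\le T}v_t-p_i\int_1^Tv_t\,dt\Big),\qquad \Var x_i=\frac{p_i}{\gamma}.
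\end{equation}
The limit is in $L^2$. For small $p_i$, the activation is usually close to zero, and away from zero its law is approximately $p_i\alpha v^{-1-\alpha}dv$ on $(0,1]$. This is a stable law with truncated jumps, one of the standard infinitely divisible models of sparsity \citep{amini}. For $\alpha<1$ it is a shift of a nonnegative variable, and the shift does not affect the loss. When all rates equal $p$, we put $\bar E=np$, the mean number of events stronger than $2^{-1/\alpha}$.

The model is self-similar. For $q\in(0,1]$, retain each event at a position $t\ge1/q$ with probability $q$, and remove all other events. The map $t\mapsto qt$ turns the retained events into a copy of $\Pi_i$. Hence
\begin{equation}
\label{eq:self}
x_i=q^{1/\alpha}\tilde x_i+(\text{centered sum of the removed events}),
\end{equation}
where $\tilde x_i$ has the law of $x_i$ and is independent of the removed events.

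\section{Results}

Sec.~\ref{sec:r1} gives the optimal loss. Sec.~\ref{sec:r2} gives the width budget behind the lower bound and applies it to non-uniform features. Sec.~\ref{sec:r3} describes all near-optimal embeddings, and Sec.~\ref{sec:r4} treats Bernoulli features. Complete proofs are in Appendix~\ref{app}. Logarithms are natural.

\subsection{The transition survives an unrestricted decoder}
\label{sec:r1}

Let all rates equal $p$, and define
\begin{equation}
\label{eq:mstar}
c_*=(1+\gamma)^{1/\gamma},\qquad m^*=\frac{2c_*}{\gamma}\,\bar E\log\frac n{\bar E}.
\end{equation}

\key{1}{No embedding and decoder outperform a partial random projection at leading order. The optimal loss is linear in $m$ below $m^*$ and a power of $m$ above it.}

\begin{theorem}
\label{thm:loss}
Fix $\varrho>0$ and let $m=\lceil\varrho m^*\rceil$. Then
\begin{equation}
\label{eq:loss}
\lim_{p\to0}\ \lim_{n\to\infty}\ \inf_{W\in\R^{m\times n}}\cL=
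\begin{cases}
1-(1-\alpha/2)\,\varrho,&\varrho\le1,\\[2pt]
(\alpha/2)\,\varrho^{-\gamma},&\varrho\ge1,
\end{cases}
\end{equation}
where the inner limit may be read as either the upper or the lower limit. This value is attained to within any $\epsilon>0$ by giving independent Gaussian vectors to $\lfloor n\min(1,\varrho)\rfloor$ features and zero vectors to the others. The decoder consists of thresholding layers whose number depends only on $\alpha$, $\varrho$ and $\epsilon$.
\end{theorem}

For $\alpha=1$, the critical width is $4\bar E\log(n/\bar E)$. The mean squared error per feature above it is asymptotic to $\frac{2\bar E^2}{nm}\log\frac n{\bar E}$, which has the form that \citet{glg} derived for one ReLU layer. In general the width exponent is $\gamma$, so it is set by the activation statistics.

The upper bound has a simple explanation. Suppose a random projection gives each retained feature $\frac2\gamma c\,p\log\frac1p$ dimensions, with $c>1$. If the current relative error is $y$, crosstalk hides the events weaker than $\sqrt{y/c}$. Subtracting the stronger events leaves the error $(y/c)^{1-\alpha/2}$. After $j$ layers the error is therefore
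\begin{equation}
\label{eq:depth}
y_j=c^{-\gamma\left(1-(1-\alpha/2)^j\right)},
\end{equation}
which tends to $c^{-\gamma}$. In the limit, the decoder identifies the events at positions $t<c$. The gain per dimension is proportional to $(1-c^{-\gamma})/c$ and peaks at $c=c_*$, where the error is $\alpha/2$. Mixing this operating point with discarded features gives the convex function
\begin{equation}
\label{eq:Phi}
\Phi(c)=\begin{cases}1-(1-\alpha/2)\,c/c_*,&0\le c\le c_*,\\ c^{-\gamma},&c\ge c_*.\end{cases}
\end{equation}
The right side of Eq.~(\ref{eq:loss}) is $\Phi(\varrho c_*)$.

\subsection{Every embedding obeys a width budget}
\label{sec:r2}

Let $\cC$ be the inverse of $\Phi$ on $(0,1]$, with $\cC(y)=0$ for $y>1$. It is convex and nonincreasing.

\key{2}{Reading a feature of rate $p_i$ with relative error $y$ costs $\frac2\gamma\,p_i\log\frac1{p_i}\,\cC(y)$ dimensions. These costs add, whatever the geometry of the vectors.}

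\begin{theorem}
\label{thm:budget}
For every $\epsilon>0$ and $A\ge1$ there is $p_0=p_0(\alpha,\epsilon,A)>0$ with the following property. If $p\le p_0$ and all rates lie in $[p^A,p]$, then for all $n$, $m$ and $W\in\R^{m\times n}$,
\begin{equation}
\label{eq:budget}
\frac2\gamma\sum_{i=1}^np_i\log\frac1{p_i}\;\cC(\cL_i+\epsilon)\le m .
\end{equation}
\end{theorem}

We outline the reason. Remove a small fraction $\delta$ of the events, together with all events at positions below about $1+\delta$. By Eq.~(\ref{eq:self}), this only rescales the law of $h$. For $W$ of full rank, the removed events thus share about $\delta m/\alpha$ nats with $h$, regardless of its geometry. Each removed event that the decoder can identify accounts for $\log(1/p_i)$ of these nats. We prove that the other removed events account for at least $\delta m/2$, which is the value for Gaussian crosstalk. Only $\delta m(1/\alpha-1/2)=\delta\gamma m/2$ nats remain for identification.

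The same count explains why features are discarded. A feature read up to position $c$ has $p_i(c-1)$ identified events on average. It is charged for $p_ic$ events, because the strongest ones were removed in full. The difference is a fixed cost of representing the feature at all.

The difficulty lies in the term $\delta m/2$. For independent summands it follows from the entropy monotonicity theorem of \citet{abbn}. However, which events are identified depends on the whole input, so conditioning on them makes the rest dependent. Lemma~\ref{lem:mono} shows that the monotonicity theorem tolerates this dependence.

Theorem~\ref{thm:budget} is also sharp for non-uniform features. Suppose there are finitely many classes, and class $j$ has $n_j$ features of rate $p_j\in[p^A,p]$. Apply Theorem~\ref{thm:loss} to each class in its own subspace. In the same limit, average errors $y_j\in(0,1]$ are attained at width
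\[
(1+o(1))\,\frac2\gamma\sum_jn_jp_j\log\frac1{p_j}\;\cC(y_j).
\]
By Eq.~(\ref{eq:budget}) and convexity, no smaller width suffices at leading order. Now weight the squared error of class $j$ by an importance $I_j$. A Lagrange multiplier gives a cutoff $\lambda$ on the ratio $I_j/\log(1/p_j)$. Classes below the cutoff are discarded, and classes above it have error
\[
y_j=\frac\alpha2\Big(\frac{\lambda\log(1/p_j)}{I_j}\Big)^{1-\alpha/2}.
\]
In particular, at equal importance the rarest features are discarded first.

\subsection{Optimality forces identical features to split}
\label{sec:r3}

Theorem~\ref{thm:loss} leaves open whether a symmetric embedding could do equally well, for instance by recovering every feature on half of the inputs. It cannot.

\key{3}{Below $m^*$, every near-optimal embedding represents a fraction $m/m^*$ of the features, each with relative error $\alpha/2$. The others are unrepresented.}

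\begin{theorem}
\label{thm:split}
Consider any sequence of models with uniform rate $p\to0$ and $m/m^*\to\varrho\in(0,\infty)$, and any embeddings with $\cL\to\Phi(\varrho c_*)$. The empirical distribution of $\cL_1,\dots,\cL_n$ converges weakly to
\[
\varrho\,\delta_{\alpha/2}+(1-\varrho)\,\delta_1\quad\text{if }\varrho\le1,
\qquad\qquad
\delta_{\Phi(\varrho c_*)}\quad\text{if }\varrho\ge1 .
\]
\end{theorem}

Thus the represented fraction is $\min(1,\varrho)$ for all near-optimal embeddings, and the transition is continuous in this order parameter. The proof shows that a feature recovered on only some inputs is recovered strictly more often when it fires more strongly. Equality in the width budget requires the recovery probability to be constant above a threshold. Only the probabilities $0$ and $1$ satisfy both conditions.

\subsection{The loss formula extends to Bernoulli features}
\label{sec:r4}

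Exact self-similarity is unnecessary when the hidden state is slightly noisy. Let $x_i'=u_iv_{t_i}$, where $u_i$ is Bernoulli with mean $p(R-1)\le1$ and $t_i$ is uniform on $[1,R]$, all independent. This is the input model of \citet{glg} with truncated Pareto strengths. The decoder observes
\[
h'=Wx'+z,\qquad z\sim\mathcal N(0,I_m),\qquad \tr\operatorname{Cov}(Wx')\le\Gamma m .
\]

\begin{theorem}
\label{thm:bern}
Let $R=R(p)\to\infty$ at any rate as $p\to0$. Define $m^*$ by Eq.~(\ref{eq:mstar}) with $\bar E=np$, and let $m=\lceil\varrho m^*\rceil$. As $n\to\infty$, then $p\to0$, then $\Gamma\to\infty$, the optimal relative loss for recovering $x'$ from $h'$ tends to $\Phi(\varrho c_*)$. The lower bound holds for every fixed $\Gamma$.
\end{theorem}

\section{Related works}

The toy model is due to \citet{elhage}. \citet{scherlis} described its optima as an allocation of capacity among features, and \citet{cowsik} analyzed permutation-symmetric solutions. The two phases and the partial random projection come from \citet{glg}. Rigorous work has mostly fixed the decoder: \citet{garg} bound the dimension needed for worst-case linear readout, and \citet{ivanitskiy} study recovery by one ReLU layer. \citet{chowdhury} use conditional expectation to show that any decoder reduces the total squared error by $O(m)$ for strongly log-concave strengths, and ask about other laws. Theorem~\ref{thm:loss} gives the exact reduction for power laws.

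Optimizing over linear encoders with an optimal decoder is the distortion--rate problem of \citet{wuverdu}. They compute its value for Gaussian sources and note that no general formula is known. For compressible signals, the optimal number of measurements is classically known up to constant factors \citep{donoho,doba}. Exact results are available for Gaussian matrices \citep{djmm,gribonval,reevespfister}. To our knowledge, the sharp constant over all matrices was not known for a power-law source. Over the binary field, \citet{wu} recently answered a question of Massey by showing that encoding some bits perfectly and dropping the rest is optimal, extending a result of Ancheta. Our linear phase is similar, although here the retained features are themselves encoded with error.

Our upper bound applies approximate message passing \citep{dmm,bayati}. The lower bounds are the new part. Revealing the strongest activations to the decoder is a device of \citet{reevesgastpar}. Lemma~\ref{lem:mono} follows the variance-drop proof of entropy monotonicity \citep{abbn,madiman}, and adds an argument that controls the variance drop under dependence. \citet{johnson} studied entropy power inequalities for two dependent variables.

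\section{Discussion}

For scale-free features, the transition from partial to full representation follows from linear representation alone. Weak activations cannot be cancelled, and no geometry makes them cheaper than Gaussian crosstalk. A bounded range of strong activations then creates a fixed cost per represented feature, which a narrow model should not pay for all features. With a random embedding, depth improves the width exponent according to Eq.~(\ref{eq:depth}). No embedding or decoder improves it beyond $\gamma$.

The results have several limitations. They concern independent features with power-law strengths, so they do not settle the one-layer model with uniform strengths. They describe global optima and say nothing about training. They are asymptotic in $p$, and the error terms in our proof decay only as negative powers of $\log(1/p)$. Finally, Theorem~\ref{thm:split} concerns recoverability. An unrepresented feature may still have a nonzero vector, for example in a direction that the decoder ignores.

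The theory relates two quantities that can be measured separately, the exponent $\alpha$ of activation strengths and the width exponent $2/\alpha-1$ of the optimal reconstruction loss. Whether trained language models obey this relation is an empirical question that we have not tested.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system. It reports no numerical experiments.

\appendix
\section{Theoretical analysis}
\label{app}

\subsection{Notation and cited results}

We write $H$ for Shannon entropy, $\Ent$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. A vector with density $f$ has score $\rho=\nabla\log f$ and Fisher information $J=\E|\rho|^2$. The \emph{total correlation} of $X_1,\dots,X_N$ is the relative entropy of their joint law with respect to the product of their marginals. It does not increase when the $X_k$ are processed separately, and it bounds $I(X_k;X_{-k})$, where $X_{-k}=(X_j)_{j\ne k}$. The symbols $Z,Z_k$ denote standard Gaussian vectors independent of everything else.

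We use the following results.
\begin{enumerate}
\item[(T1)] \emph{Mecke formula} \citep{last}. For a bounded interval $\mathcal I$ and measurable $g\ge0$, we have $\E[\Pi_i(\mathcal I)g(h)]=p_i\int_{\mathcal I}\E g(h+v_tw_i)\,dt$.
\item[(T2)] \emph{Heat flow} \citep{villani}. For $X+\sqrt sZ$ in $\R^d$, we have $\frac{d}{ds}\Ent=J/2$, $\frac d{ds}J=-\E\|\nabla\rho\|_F^2$ and $J\le d/s$.
\item[(T3)] \emph{I-MMSE identity} \citep{gsv}. If $\E|\xi|^2<\infty$ and $U_\delta=\sqrt\delta\,\xi+Z$, then $I(\xi;U_\delta)=\frac12\int_0^\delta\E|\xi-\E[\xi\mid U_r]|^2dr$. In particular $I(\xi;U_\delta)\le\frac\delta2\E|\xi-\E\xi|^2$.
\item[(T4)] \emph{Matrix Fisher inequality} \citep{zamir}. If $\xi$ has independent coordinates with Fisher informations $J_j$, and $Q$ has full row rank, then $J(Q\xi)\le\tr\big[(Q\operatorname{diag}(1/J_j)Q^T)^{-1}\big]$.
\item[(T5)] \emph{Leverage reweighting} \citep[Theorem 2]{cohen}. Given $b_1,\dots,b_n\in\R^m$ and numbers $\beta_i>0$, there are $\lambda_i\in[0,1]$ such that $\lambda_i^2b_i^T(\sum_j\lambda_j^2b_jb_j^T)^+b_i\le\beta_i$ for all $i$, and $\sum_{i:\lambda_i\ne1}\beta_i\le m$.
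\item[(T6)] \emph{Generalized H\"older inequality} \citep{finner}. Let $E_1,\dots,E_K$ be determined by independent variables $\xi_1,\dots,\xi_K$. If $E_k$ does not depend on $\xi_k$, then $\Pp(\bigcap_kE_k)^{K-1}\le\prod_k\Pp(E_k)$.
\end{enumerate}

\subsection{Entropy monotonicity for dependent summands}

\begin{lemma}
\label{lem:mono}
Let $N\ge2$. Let $X_1,\dots,X_N\in\R^d$ have finite moments of all orders and total correlation at most $\Theta$, and put $V=\sum_k\E|X_k|^2$. Define $X_k^s=X_k+\sqrt sZ_k$ and $Y^s=\sum_kX_k^s$. For $0<s_0\le1$,
\begin{equation}
\label{eq:mono}
\sum_{k=1}^NI(X_k^{s_0};Y^{s_0})\ge\frac{Nd}2\log\frac N{N-1}-C_N\Big(\sqrt{d\,\Theta}\,\log\frac e{s_0}+s_0V\Big),
\end{equation}
where $C_N$ depends only on $N$.
\end{lemma}

\begin{proof}
We may assume $\Theta>0$. Put $Y_k^s=Y^s-X_k^s$ and
\[
\Delta(s)=\sum_k\big(\Ent(Y^s)-\Ent(Y_k^s)\big).
\]
Since $I(X_k^s;Y^s)=\Ent(Y^s)-\Ent(Y_k^s\mid X_k^s)$, the left side of (\ref{eq:mono}) is at least $\Delta(s_0)$.

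Fix $s$. Let $\rho,\rho_k$ be the scores of $Y^s,Y_k^s$, evaluated at these vectors, and let $J,J_k$ be their Fisher informations. Put $Q=\E\|\nabla\rho\|_F^2$ and $f_k=\E[\rho\mid X_{-k}^s]$. By (T2),
\begin{equation}
\label{eq:Dprime}
2\Delta'(s)=N^2J-(N-1)\sum_kJ_k .
\end{equation}

\emph{Step 1: a weak observation of the score reveals little of it.} Let $U_r=\sqrt r\,\rho+Z$. Take a smooth, compactly supported $g:\R^d\to\R^d$. Integrating by parts first in $Y^s$ and then in $Z$ gives
\[
\E[\rho\cdot g(U_r)]=-\sqrt r\,\E\tr\big(\nabla g(U_r)\nabla\rho\big)=-\sqrt r\,\E\big[g(U_r)\cdot(\nabla\rho)Z\big].
\]
The absolute value is at most $(rQ\,\E|g(U_r)|^2)^{1/2}$. Such $g$ are dense in $L^2$, so $\E|\E[\rho\mid U_r]|^2\le rQ$. By (T3), for every $\delta>0$,
\begin{equation}
\label{eq:Ilow}
I(X_1^s,\dots,X_N^s;U_\delta)\ge\frac\delta2J-\frac{\delta^2}4Q .
\end{equation}

\emph{Step 2: the variance drop.} The chain rule and the conditional form of (T3) give
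\[
I(X_k^s;U_\delta\mid X_{<k}^s)\le I(X_k^s;X_{>k}^s\mid X_{<k}^s)+I(X_k^s;U_\delta\mid X_{-k}^s)\le\Theta+\frac\delta2\big(J-\E|f_k|^2\big).
\]
Summing over $k$ and comparing with (\ref{eq:Ilow}), we get
\begin{equation}
\label{eq:drop}
\sum_k\E|f_k|^2\le(N-1)J+\frac{\delta Q}2+\frac{2N\Theta}\delta .
\end{equation}

\emph{Step 3: comparison of scores.} Let $\tilde\rho_k$ be the score of $Y_k^s$ conditional on $X_k^s$, and put $e_k^2=\E|\tilde\rho_k-\rho_k|^2$. Integration by parts gives $\rho=\E[\tilde\rho_k\mid Y^s]$ and $\rho_k=\E[\tilde\rho_k\mid Y_k^s]$. Since $\rho_k$ is a function of $X_{-k}^s$,
\[
\E[f_k\cdot\rho_k]=\E[\rho\cdot\rho_k]\ge J-\sqrt J\,e_k .
\]
Expand $0\le\sum_k\E|f_k-\frac{N-1}N\rho_k|^2$ and use (\ref{eq:drop}). This yields
\[
(N-1)J\le\Big(\frac{N-1}N\Big)^2\sum_kJ_k+\frac{\delta Q}2+\frac{2N\Theta}\delta+2\sqrt J\sum_ke_k .
\]
Choose $\delta=s\sqrt{\Theta/d}$. By (\ref{eq:Dprime}),
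\begin{equation}
\label{eq:Derr}
\Delta'(s)\le C_N\Big(\sqrt{\Theta/d}\;sQ+\frac{\sqrt{d\,\Theta}}s+\sqrt J\sum_ke_k\Big).
\end{equation}

\emph{Step 4: integration over $[s_0,1/s_0]$.} By (T2), $J\le d/s$ and $Q\le-dJ/ds$. Hence $\int J\,ds\le2d\log(1/s_0)$, and integration by parts gives $\int sQ\,ds\le d+2d\log(1/s_0)$. Applying (T2) to the pair $(X_k^s,Y_k^s)$ and to its two marginals gives
\[
-\frac d{ds}I(X_k^s;Y_k^s)=\frac12\big(J(X_k^s\mid Y_k^s)-J(X_k^s)\big)+\frac{N-1}2e_k^2\ge\frac12e_k^2 .
\]
So $\int e_k^2\,ds\le2\Theta$. With Cauchy--Schwarz, the right side of (\ref{eq:Derr}) integrates to at most $C_N\sqrt{d\,\Theta}\log(e/s_0)$, after enlarging $C_N$.

Finally, $\Ent(Y^s)\ge\frac d2\log(2\pi eNs)$. The Gaussian maximum entropy bound gives $\Ent(Y_k^s)\le\frac d2\log(2\pi e(N-1)s)+V/(2s)$. Thus $\Delta(1/s_0)\ge\frac{Nd}2\log\frac N{N-1}-Ns_0V/2$, which completes the proof.
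\end{proof}

By concavity of the square root, Lemma~\ref{lem:mono} also holds conditionally on any variable $F$, with $\Theta$ the expected conditional total correlation.

\subsection{Counting the identified events}
\label{sec:count}

Put $\ell=\log(1/p)$, $\ell_i=\log(1/p_i)$ and $\mu_i=2p_i\ell_i/(\gamma m)$. In this subsection we assume
\begin{equation}
\label{eq:assume}
\ell\le\ell_i\le A\ell,\qquad\sum_i\mu_i\le A',
\end{equation}
so that $\sum_ip_i=O(m/\ell)$. Fix $N\ge2$, put $q=1-1/N$, and let $T$ be a positive integer power of $1/q$. Asymptotic notation refers to $p\to0$. It may depend on $\alpha,A,A',N,T$, and is uniform in $n$, $m$, $W$ and the rates.

Let $S$ be the set of features with an event in $[1,T]$, so $\E|S|=O(m/\ell)$. Let $B\subseteq S$ be any random subset, to be thought of as the identified features. Define $\phi_i:[1,T]\to[0,1]$ by
\[
\E\big[\Pi_i(\mathcal I)\,1_{i\in B}\big]=p_i\int_{\mathcal I}\phi_i(t)\,dt\qquad\text{for intervals }\mathcal I\subseteq[1,T].
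\]
Divide $[1,T)$ into the bins $[q^{-j},q^{-j-1})$, and let $\bar\phi_i$ be the average of $\phi_i$ on each bin. Set
\[
a_i=\max_t\bar\phi_i(t),\qquad c_i=a_i+\int_1^T\phi_i(t)\,dt\le T .
\]

\begin{lemma}
\label{lem:count}
With $\eta=H(B\mid h)$, we have $\sum_i\mu_ic_i\le1/q+O(\eta/m)+o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: spreading the columns.} Apply (T5) with $b_i=\sqrt{p_i}\,w_i$ and $\beta_i=p_i\ell^{3/2}$. Call $i$ exceptional if $\lambda_i\ne1$. The exceptional features have $\sum\mu_i=O(\ell^{-1/2})$. Deleting them from $B$ therefore changes $\sum_i\mu_ic_i$ by $o(1)$, and it does not increase $\eta$.

For each exceptional $i$, use Eq.~(\ref{eq:self}) to write $x_i$ as $\lambda_i\tilde x_i$ plus a sum of independent removed events. If $\lambda_i=0$, remove all events and let $\tilde x_i$ be a fresh copy. Replace $(x_i,w_i)$ by $(\tilde x_i,\lambda_iw_i)$. The original $h$ is a function of the new hidden state and the removed events. Let $d\le m$ be the rank of the new matrix. In suitable coordinates on its range,
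\begin{equation}
\label{eq:white}
\sum_ip_iw_iw_i^T=I_d,\qquad|w_i|^2\le\ell^{3/2}.
\end{equation}
If $d=0$, Eqs.~(\ref{eq:identity}) and (\ref{eq:half}) below are trivial and the other steps are unchanged.

\emph{Step 2: the scaling identity.} For each $i$, let $[\tau_i,\tau_i/q)$ be a bin on which $\bar\phi_i=a_i$. Divide the events into independent families:
\begin{itemize}
\item $G$ contains the events at positions below $\tau_i$ and those removed in Step 1.
\item $\omega_0$ contains the events in $[\tau_i,\tau_i/q)$.
\item Each remaining event is assigned uniformly at random to one of $\omega_1,\dots,\omega_N$.
\end{itemize}
Let $X_k\in\R^d$ be the centered contribution of $\omega_k$ to the hidden state. Put $Y=X_1+\dots+X_N$ and $Y_+=X_0+Y$. Then $h$ is a function of $(Y_+,G)$.

For $k\ge1$, the argument for Eq.~(\ref{eq:self}) shows that $Y-X_k$ has the law of $q^{1/\alpha}Y_+$. The vector $Y_+$ has finite variance. It also has a bounded density, because its characteristic function decays at least as fast as $\exp(-\mathrm{const}\cdot|\xi|^\alpha)$. So its entropy is finite, and
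\begin{equation}
\label{eq:identity}
I(\omega_0;Y_+)+I(\omega_k;Y)=\Ent(Y_+)-\Ent(Y-X_k)=\frac d\alpha\log\frac1q .
\end{equation}

\emph{Step 3: the cost of identification.} Let $S_k$ be the set of features with an event of $\omega_k$ in $[1,T]$. Its indicators are independent, with means at most $Tp_i$. For any random $D\subseteq S$, apply the Donsker--Varadhan inequality to the law of $S_k$ given $D$, with test function $\sum_{i\in S_k\cap D}\ell_i$. This gives
\begin{equation}
\label{eq:DV}
I(\omega_k;D)\ge\sum_i\ell_i\,\Pp(i\in S_k\cap D)-\E|D|\log(1+T).
\end{equation}
The last term is $O(m/\ell)$.

Put $B'=B\cap(S_1\cup\dots\cup S_N)$. Since $\E(\Pi_i[1,T]-1)_+=O(p_i^2)$,
\begin{align}
\Lambda_0&:=\sum_i\ell_i\Pp(i\in S_0\cap B)=\sum_ip_i\ell_i\int_{\tau_i}^{\tau_i/q}\phi_i+o(m),\label{eq:L0}\\
\Lambda_1&:=\sum_i\ell_i\Pp(i\in B')=\sum_ip_i\ell_i\int_{\tau_i/q}^T\phi_i+o(m).\label{eq:L1}
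\end{align}
As $G$ is independent of $(\omega_0,Y_+)$, Eq.~(\ref{eq:DV}) gives
\begin{equation}
\label{eq:top}
I(\omega_0;Y_+)=I(\omega_0;Y_+,G)\ge I(\omega_0;B)-\eta\ge\Lambda_0-\eta-o(m).
\end{equation}

Let $F=(B',G,\omega_0)$. Summing (\ref{eq:DV}) with $D=B'$ gives
\begin{equation}
\label{eq:IF}
\sum_{k=1}^NI(\omega_k;F)\ge\Lambda_1-O(m/\ell).
\end{equation}
A Bernoulli variable of mean $b$ has entropy at most $b\log(e/b)\le b\ell_i+p_i$. Hence
\[
I(\omega_1,\dots,\omega_N;F)\le H(B')\le\Lambda_1+O(m/\ell).
\]
The $\omega_k$ are independent, so their expected total correlation given $F$ is
\begin{equation}
\label{eq:TC}
I(\omega_1,\dots,\omega_N;F)-\sum_{k=1}^NI(\omega_k;F)=O(m/\ell).
\end{equation}
Since $B'\subseteq B$, we also have $H(B'\mid Y,G,\omega_0)\le\eta+\E|S|\log2$. Therefore
\begin{equation}
\label{eq:chain}
I(\omega_k;Y)=I(\omega_k;Y,G,\omega_0)\ge I(\omega_k;F)+I(\omega_k;Y\mid F)-\eta-o(m).
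\end{equation}

\emph{Step 4: the cost of crosstalk.} We claim that
\begin{equation}
\label{eq:half}
\sum_{k=1}^NI(\omega_k;Y\mid F)\ge\frac{Nd}2\log\frac1q-o(m).
\end{equation}
Put $\kappa=\ell^{-2/\alpha}$ and $s=\kappa^2$. Apply Lemma~\ref{lem:mono} conditionally on $F$, with $s_0=s$. We have $V\le d/\gamma$ by (\ref{eq:white}) and $\Theta=O(m/\ell)$ by (\ref{eq:TC}). The error term is thus $O(m\log\ell/\sqrt\ell)=o(m)$. By data processing,
\[
I(X_k^s;Y^s\mid F)\le I(\omega_k;Y\mid F)+I(Z_k;Y^s\mid X_k,F),
\]
so it remains to show that the last term is $o(m)$.

Choose $k'\in\{1,\dots,N\}\setminus\{k\}$. The density $\varphi(y)=2\sin^2(\pi y)$ on $[1,2]$ has Fisher information $4\pi^2$. For small $p$, events with strength in $[\kappa,2\kappa]$ lie beyond position $T$. On this range, the strengths of feature $i$ in $\omega_{k'}$ have intensity
\[
\frac{p_i\alpha}Nv^{-1-\alpha}\ge c_0p_i\ell^2\,\kappa^{-1}\varphi(v/\kappa)
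\]
for some $c_0=c_0(\alpha,N)>0$. By thinning, we can designate $n_i\sim\mathrm{Poisson}(c_0p_i\ell^2)$ events of feature $i$ in $\omega_{k'}$, with independent strengths of density $\kappa^{-1}\varphi(v/\kappa)$. Let $\mathcal F$ record the counts $n_i$ and all undesignated events. It determines $X_k$, $G$, $\omega_0$ and $S$. Hence
\[
I(Z_k;Y^s\mid X_k,F)\le I(Z_k;Y^s\mid\mathcal F)+H(B'\mid\mathcal F)\le\frac s2J(Y+\sqrt sZ\mid\mathcal F)+\E|S|\log2 .
\]
The last inequality uses (T2): the mutual information is the entropy gained when the noise variance grows from $(N-1)s$ to $Ns$.

Let $M=(c_0\ell^2)^{-1}\sum_in_iw_iw_i^T$. By (\ref{eq:white}), $\E M=I_d$ and
\[
\E\|M-I_d\|_F^2=\frac1{c_0\ell^2}\sum_ip_i|w_i|^4\le\frac d{c_0\sqrt\ell}.
\]
At most $4\|M-I_d\|_F^2$ eigenvalues of $M$ lie below $1/2$. So (T4) gives
\[
sJ(Y+\sqrt sZ\mid\mathcal F)\le\E\tr\Big[\Big(I_d+\frac{c_0\ell^2}{4\pi^2}M\Big)^{-1}\Big]=o(m).
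\]
This proves (\ref{eq:half}).

\emph{Step 5: summation.} Sum (\ref{eq:identity}) over $k=1,\dots,N$ and insert (\ref{eq:top}), (\ref{eq:chain}), (\ref{eq:IF}) and (\ref{eq:half}). Since $1/\alpha-1/2=\gamma/2$ and $N\log(1/q)\le1/q$,
\[
N\Lambda_0+\Lambda_1\le\frac{\gamma m}{2q}+2N\eta+o(m).
\]
The chosen bin has length $\tau_i/(N-1)$. By (\ref{eq:L0}) and (\ref{eq:L1}), the left side equals
\[
\sum_ip_i\ell_i\Big(a_i\tau_i+\int_{\tau_i}^T\phi_i\Big)+o(m).
\]
By the choice of $a_i$, we have $\int_1^{\tau_i}\phi_i\le a_i(\tau_i-1)$. Each bracket is therefore at least $c_i$, and the lemma follows.
\end{proof}

\subsection{Proof of the width budget}
\label{sec:budgetproof}

Assume (\ref{eq:assume}) for now. Define
\begin{equation}
\label{eq:B}
\pi_i(h)=\E\big[\Pi_i[1,T]\mid h\big],\qquad B=\{i\in S:\pi_i(h)\ge\vartheta\},
\end{equation}
where $\vartheta$ is either $\ell^{-1/4}$ or $\ell^{-1/2}$. By Markov's inequality, $\Pp(\pi_i\ge\vartheta)\le Tp_i/\vartheta$. Given $h$, the set $B$ is a subset of a known list whose expected size is $o(m)$. So $\eta=o(m)$, and Lemma~\ref{lem:count} gives
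\begin{equation}
\label{eq:csum}
\sum_i\mu_ic_i\le1/q+o(1).
\end{equation}

Next we relate $c_i$ to the loss. Let $x_i^T$ be the uncentered sum of the strengths of events in $[1,T]$. By Cauchy--Schwarz,
\[
\E[x_i^T\mid h]^2\le\min(1,\pi_i)\,\E[(x_i^T)^2\mid h].
\]
Take expectations and split according to whether $\pi_i\ge\vartheta$. Products of distinct events contribute $O(p_i^2)$, so
\[
\E\big[\E[x_i^T\mid h]^2\big]\le\frac{p_i}\gamma\Big(\vartheta+\int_1^T\gamma t^{-1-\gamma}\phi_i(t)\,dt+O(p_i)\Big).
\]
The remainder $x_i-x_i^T$ has variance $p_iT^{-\gamma}/\gamma$. The weight $t^{-1-\gamma}$ varies by a factor $q^{-1-\gamma}$ on each bin. The triangle inequality in $L^2$ now gives, uniformly in $i$,
\begin{equation}
\label{eq:gain}
1-\cL_i\le g_i+(q^{-1-\gamma}-1)+3T^{-\gamma/2}+o(1),\qquad g_i:=\int_1^T\gamma t^{-1-\gamma}\bar\phi_i(t)\,dt .
\end{equation}

We have $0\le\bar\phi_i\le a_i$ and $\int\bar\phi_i=c_i-a_i$. Since the weight decreases, $g_i$ is largest when $\bar\phi_i$ equals $a_i$ on $[1,c_i/a_i]$. Thus, for $a_i>0$,
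\begin{equation}
\label{eq:gPhi}
g_i\le a_i\big(1-(c_i/a_i)^{-\gamma}\big)\le a_i\big(1-\Phi(c_i/a_i)\big)\le1-\Phi(c_i).
\end{equation}
The last step holds because $1-\Phi$ is concave and vanishes at $0$. For $a_i=0$, both ends are zero.

Given $\epsilon$, take $N$ and $T$ large and then $p$ small. Eqs.~(\ref{eq:csum})--(\ref{eq:gPhi}) give $\cL_i+\epsilon/2\ge\Phi(c_i)$ and $\sum_i\mu_ic_i\le1+\epsilon/2$. By convexity, $\Phi(c/(1+\epsilon/2))\le\Phi(c)+\epsilon/2$. Hence $\cC(\cL_i+\epsilon)\le c_i/(1+\epsilon/2)$, which proves (\ref{eq:budget}) under (\ref{eq:assume}).

It remains to remove the bound on $\sum_i\mu_i$. Deleting columns cannot increase the losses of the other features, since it amounts to revealing independent coordinates. Only features with $\cL_i<1-\epsilon$ contribute to (\ref{eq:budget}), so delete all others. Put $b=\cC(1-\epsilon/2)>0$ and $A'=1+1/b$. For small $p$, every $\mu_i\le1$. If the remaining features had $\sum\mu_i>A'$, some subset would have $\sum\mu_i\in(1/b,A']$. The case already proved, applied to this subset with $\epsilon/2$, would give $b\sum\mu_i\le1$, a contradiction. So the remaining features satisfy (\ref{eq:assume}), and Theorem~\ref{thm:budget} follows. \qed

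\subsection{The loss of a partial random projection}
\label{sec:upper}

The lower bound in Theorem~\ref{thm:loss} follows from Theorem~\ref{thm:budget} and Jensen's inequality. We prove the upper bound.

Put $r=\lfloor n\min(1,\varrho)\rfloor$ and $c=c_*\max(1,\varrho)>1$. As $n\to\infty$, the ratio $m/r$ tends to $\delta=2cp\ell/\gamma$. Give $r$ features independent $\mathcal N(0,I_m/m)$ vectors, and write $W$ for this $m\times r$ block. Starting from $\hat x^0=0$ and $e^0=h$, iterate
\begin{equation}
\label{eq:amp}
\hat x^{j+1}=\sigma_j(\hat x^j+W^Te^j),\qquad e^{j+1}=h-W\hat x^{j+1}+b_je^j .
\end{equation}
Here $\sigma_j$ is a Lipschitz function applied coordinatewise, and $b_j=\frac1m\sum_i\sigma_j'\big((\hat x^j+W^Te^j)_i\big)$.

We use Theorem~1 of \citet{bayati}. For i.i.d.\ coordinates with finite moments, and independent Gaussian observation noise of variance $\nu^2\ge0$, it states that for each fixed $j$, almost surely
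\[
\frac1r|\hat x^j-x|^2\to M_j,\qquad M_0=\E x_1^2,\qquad M_{j+1}=\E\Big(\sigma_j\big(x_1+\sqrt{\nu^2+M_j/\delta}\,Z\big)-x_1\Big)^2 .
\]
Here $\nu=0$. Our $\sigma_j$ will be bounded, so expectations converge too.

Suppose that $\gamma M_j/p\to y\in(0,1]$ as $p\to0$, which holds for $j=0$ with $y=1$. Put $\theta=\sqrt{y/c}<1$ and $\tau^2=M_j/\delta$, so that $2\ell\tau^2\to\theta^2$. For small $\zeta>0$, let
\[
\sigma_j(u)=0\ \text{ for }u\le(1+2\zeta)\theta,\qquad\sigma_j(u)=\min(u,2)\ \text{ for }u\ge(1+3\zeta)\theta,
\]
and interpolate linearly in between. This is a linear combination of three ReLUs.

On $\{x_1\le\zeta\theta\}$, both $\sigma_j(x_1+\tau Z)$ and $\sigma_j(x_1)$ vanish unless $\tau Z>(1+\zeta)\theta$. That has probability $p^{(1+\zeta)^2+o(1)}=o(p)$. The event $\{x_1>\zeta\theta\}$ has probability $O(p)$, and on it the two values differ by $O(\tau|Z|)$. Therefore
\[
\E\big(\sigma_j(x_1+\tau Z)-\sigma_j(x_1)\big)^2=o(p).
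\]
The function $u\mapsto\sigma_j(u)-u$ is Lipschitz and vanishes at $0$. Replacing $x_1$ by $x_1^T$ changes it by $O(\sqrt{pT^{-\gamma}})+O_T(p)$ in $L^2$. Two or more events in $[1,T]$ contribute $O_T(p^2)$ to its second moment. Letting $p\to0$ and then $T\to\infty$, we obtain
\[
\frac{\gamma M_{j+1}}p\to\gamma\int_1^\infty\big(\sigma_j(v_t)-v_t\big)^2dt\in(0,1].
\]
As $\zeta\to0$, this tends to $\theta^{2-\alpha}=(y/c)^{1-\alpha/2}$, locally uniformly in $y$. For any fixed number of layers, the relative error can thus be brought arbitrarily close to the value (\ref{eq:depth}). With enough layers it is arbitrarily close to $c^{-\gamma}$.

Predict zero for the discarded features. The expected loss then approaches
\[
1-\min(1,\varrho)(1-c^{-\gamma})=\Phi(\varrho c_*),
\]
and some realization of $W$ does at least as well as the expectation. This proves Theorem~\ref{thm:loss}. \qed

\subsection{Structure of near-optimal embeddings}

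We prove Theorem~\ref{thm:split}. Put $c=\varrho c_*$, and write $\langle\cdot\rangle$ for the average over features. Let $N,T\to\infty$ so slowly that the $o(1)$ terms of Sec.~\ref{sec:budgetproof} still vanish and $T\ell^{-1/4}\to0$. For either value of $\vartheta$, Eqs.~(\ref{eq:csum})--(\ref{eq:gPhi}) give
\begin{equation}
\label{eq:tight}
1-\cL_i\le g_i+o(1),\qquad g_i\le1-\Phi(c_i)\le1-\Phi(c)+\lambda(c_i-c),\qquad\langle c_i\rangle\le c+o(1),
\end{equation}
where $\lambda=-\Phi'(c)>0$. Since $\langle\cL_i\rangle\to\Phi(c)$, the gap in each inequality tends to zero in mean.

If $\varrho>1$, then $\Phi$ is strictly convex near $c$. So $c_i\to c$ and $\cL_i\to\Phi(c)$ in probability for a uniformly random $i$, as claimed.

Now let $\varrho\le1$. Then $\lambda=\gamma c_*^{-1-\gamma}$, and the tangent line in (\ref{eq:tight}) is $\lambda c_i$.

\emph{Step 1: the recovery probability is flat.} Since $\int_1^{c_*}(\gamma t^{-1-\gamma}-\lambda)\,dt=\lambda$, we have
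\[
\lambda c_i-g_i=\int_1^T\big|\gamma t^{-1-\gamma}-\lambda\big|\;\big|\bar\phi_i(t)-a_i1_{t<c_*}\big|\,dt .
\]
This tends to zero in mean, and the first factor vanishes only at $c_*$. So for every fixed interval $\mathcal I\subseteq[1,c_*]$, the following hold in mean over $i$:
\begin{equation}
\label{eq:flat}
\frac1{|\mathcal I|}\int_{\mathcal I}\phi_i=a_i+o(1),\qquad1-\cL_i=(1-\alpha/2)\,a_i+o(1).
\end{equation}
From now on, $\phi_i$ refers to $\vartheta=\ell^{-1/4}$, and $\psi_i$ denotes the corresponding function for $\vartheta'=\ell^{-1/2}$. By the second relation in (\ref{eq:flat}), the two versions of $a_i$ agree up to $o(1)$ in mean. Hence the first relation holds for $\psi_i$ with the same $a_i$. By (T1), we may take
\[
\phi_i(t)=\Pp\big(\pi_i(h+v_tw_i)\ge\vartheta\big),\qquad\psi_i(t)=\Pp\big(\pi_i(h+v_tw_i)\ge\vartheta'\big).
\]

\emph{Step 2: stronger events are recovered more often.} Let $\mathcal I'=[1,c_*^{1/3}]$ and $\mathcal I=[c_*^{2/3},c_*]$, and fix an integer $K$ with $1-1/K\ge c_*^{-1/3}$. Take $t'\in\mathcal I'$ and $t\in\mathcal I$, and put $b=t'/t\le1-1/K$.

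Color all events uniformly with $K$ colors. The events not of color $k$ have rate at least $bp$. Thinning them as in Eq.~(\ref{eq:self}), with independent marks attached to the events, gives
\[
h=b^{1/\alpha}h_k+R_k .
\]
Here $h_k$ has the law of $h$, is independent of $R_k$, and does not depend on color $k$. Moreover,
\[
h+v_tw_i=b^{1/\alpha}(h_k+v_{t'}w_i)+R_k .
\]
Let $E_k=\{\pi_i(h_k+v_{t'}w_i)\ge\vartheta'\}$, which has probability $\psi_i(t')$. By (T6) and a union bound,
\begin{equation}
\label{eq:mask}
\phi_i(t)\le\psi_i(t')^{K/(K-1)}+K\chi_i(t',b),\qquad\chi_i(t',b):=\Pp\big(E_1^c,\ \pi_i(h+b^{1/\alpha}v_{t'}w_i)\ge\vartheta\big).
\end{equation}
For fixed $b$, apply (T1) to $h_1$, conditionally on $R_1$. This gives
\[
p\int_1^T\chi_i(t',b)\,dt'=\E\big[\pi_i(h_1)\,1_{\pi_i(h_1)<\vartheta'}\,1_{\pi_i(h)\ge\vartheta}\big]\le\vartheta'\,\frac{Tp}\vartheta=o(p).
\]
The change of variables from $t$ to $b$ has bounded Jacobian. So the last term of (\ref{eq:mask}) has integral $o(1)$ over $\mathcal I\times\mathcal I'$, uniformly in $i$. Average (\ref{eq:mask}) over $t$, raise it to the power $1-1/K$, and then average over $t'$. Subadditivity and concavity of this power give
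\[
\Big(\frac1{|\mathcal I|}\int_{\mathcal I}\phi_i\Big)^{1-1/K}\le\frac1{|\mathcal I'|}\int_{\mathcal I'}\psi_i+o(1).
\]

\emph{Step 3: conclusion.} Together with (\ref{eq:flat}), this implies $\langle a_i^{1-1/K}-a_i\rangle\to0$. Hence the $a_i$ concentrate on $\{0,1\}$, and the $\cL_i$ concentrate on $\{1,\alpha/2\}$. The limit $\langle\cL_i\rangle\to1-(1-\alpha/2)\varrho$ fixes the two weights. \qed

\subsection{Bernoulli features with noise}

We prove Theorem~\ref{thm:bern}. For fixed $T$, the variables $x_i'1_{t_i\le T}$ and $x_i^T$ can be coupled with mean squared difference $O(p^2)$. The rest of each activation has variance at most $pT^{-\gamma}/\gamma$. Letting this $T$ grow slowly gives a coupling, independent across features, with
\begin{equation}
\label{eq:couple}
\Var(x_i'-x_i)=o(p).
\end{equation}
So the relative losses for estimating $x_i'$ and $x_i$ from $h'$ differ by $o(1)$.

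For the lower bound, fix $\Gamma$ and keep the notation $h=Wx$. Define $B$ by (\ref{eq:B}) with $h'$ in place of $h$. Then $H(B\mid h')=o(m)$, and the proof of (\ref{eq:gain}) is unchanged. Given $h$, observing $h'$ is equivalent to observing $W(x'-x)+z$. By data processing, (T3), Eq.~(\ref{eq:couple}) and the power constraint,
\[
I(S;h'\mid h)\le\tfrac12\tr\operatorname{Cov}\big(W(x'-x)\big)=o(m).
\]
Also $H(B\mid S)\le\E|S|\log2=o(m)$. Consequently,
\[
H(B\mid h)\le H(B\mid h')+I(S;h'\mid h)+H(B\mid S)=o(m).
\]
Lemma~\ref{lem:count} applies to this $B$ and gives (\ref{eq:csum}). Eqs.~(\ref{eq:gain}) and (\ref{eq:gPhi}), with Jensen's inequality, then give the lower bound $\Phi(\varrho c_*)$.

For the upper bound, subtract the known mean of $h'$ and use the construction of Sec.~\ref{sec:upper}. Scale the matrix so that its expected power is $\Gamma m/2$. The constraint then holds with probability tending to one. After undoing the scaling, the noise variance is $\nu^2=(2+o(1))p/(\Gamma\gamma\delta)$. By (\ref{eq:couple}), the computation of Sec.~\ref{sec:upper} applies to the centered $x_i'$, now with $\theta^2=(y+2/\Gamma)/c$. For a fixed number of layers, the resulting errors tend to the noiseless ones as $\Gamma\to\infty$. \qed

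\end{document}
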